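# Dedicated Actuator-Sensor Placement for Pole Assignment in Structured Systems of Arbitrary Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many dedicated actuators and sensors a structured linear system needs so that a real static output feedback can assign all of its poles. Consider any pattern with $n$ state variables, independent free entries, and in- and out-degrees at most $\Delta$. We prove that every structurally controllable and observable placement can be extended by $O(\sqrt n+\Delta)$ devices so that almost every realization is arbitrarily pole assignable. This order is optimal in the worst case for all $2\le\Delta<n$. The placement can be found in randomized polynomial time and, when $\Delta=O(\sqrt n)$, can be chosen within a constant factor of the smallest one. We also prove that, for $k\ge80\Delta$, at most $8k$ additional devices allow pole assignment for almost every realization by a compensator of order $O(n/k)$. On some patterns, by contrast, $\Delta/8$ devices force order at least $(n-1)/2$. The upper bounds hold even when the controllability and observability indices are necessarily much larger than the number of devices. The feedback is centralized, and we do not bound its gain.

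## I. INTRODUCTION

Actuators and sensors are installed in a large network in order to close a loop. Pequito, Kar and Aguiar [1] determined the least number of *dedicated* actuators, each acting on one state variable, that make a given pattern structurally controllable. Duality gives the corresponding number of sensors. These devices permit pole assignment, but the controller may need nearly as many states as the network itself. Two questions remain:

- How many more devices are needed if the controller has no memory?
- How quickly does the required memory decrease as devices are added?

We answer both, up to constant factors in the worst case, in terms of the size and the maximum degree of the network.

### Problem Statement

Let $\bar A$ be an $n\times n$ pattern on $V=\{1,\dots,n\}$. A *realization* is a real matrix that vanishes outside the free entries of $\bar A$. "Almost every" means outside a proper algebraic subset. A *placement* is a pair $S,T\subseteq V$, and it uses $|S|+|T|$ *devices*. It defines the system
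$$\dot x=Ax+B_Su,\qquad y=C_Tx,$$
where $B_S$ has columns $e_v$, $v\in S$, and $C_T=B_T^{\mathsf T}$.

$\mathcal P_1$: Find a placement with the fewest devices such that, for almost every realization $A$ and every real monic polynomial $\varphi$ of degree $n$, some real matrix $K$ satisfies
$$\det(zI-A-B_SKC_T)=\varphi(z).$$

We denote the optimum by $\tau(\bar A)$. We write $p$ and $q$ for the minimum numbers of dedicated inputs and outputs found in [1]. ⋄

Brasch and Pearson [4] showed that a compensator whose order is one less than the controllability index, or than the observability index, assigns all poles. For static feedback with $m$ inputs and $l$ outputs, the inequality $ml\ge n$ is necessary [6]. Improving on Kimura [5], Wang [7] proved that $ml>n$ suffices when all entries of $A,B,C$ are generic. Simpler proofs and dynamic versions linearize the problem at a *dependent compensator* [8]–[10], and we borrow that idea. Genericity among all systems says nothing about a prescribed pattern, and for particular systems the count is insufficient [11]. The rank condition of [10] applies to a given system, but a suitable dependent compensator must first be found.

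Within structural systems theory (see the survey [15]), Şefik and Sezer [12] gave sufficient graph conditions for pole assignability of a given structure. The co-design results of [13], [14] remove structurally fixed modes, which is a weaker requirement than $\mathcal P_1$. Placement under a bound on the controllability index is studied in [16], [17]. The use of network nodes as the states of a compensator appears in [18].

The main difficulty comes from hubs. When degrees are bounded, a few more actuators make the controllability index small. This fails in general. Section IV exhibits a tree for which any approach through [4] needs $\Omega(n^{2/3})$ devices or controller states, although $O(\sqrt n)$ devices suffice with no controller states. Our method uses a small compensator to turn a much larger part of the plant into memory.

The contributions are: 1) the worst-case optimal bound $\tau\le p+q+O(\sqrt n+\Delta)$; 2) the corresponding trade-off between devices and controller order; 3) polynomial-time procedures, randomized in the static case, that find the placements.

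Section II collects terminology and algebraic tools. Section III states the results, Section IV gives an example, and Section V concludes. The proofs are in the appendices.

## II. PRELIMINARIES AND TERMINOLOGY

The digraph $\mathcal D$ of $\bar A$ has an edge $w\to v$ when entry $(v,w)$ is free. Throughout, the integer $\Delta\ge1$ bounds all in-degrees and out-degrees, not counting self-loops. We write $A_U$ for the principal submatrix on $U$.

For a system $(A,B,C)$, put
$$\mathcal C_s=[B,AB,\dots,A^{s-1}B],\qquad \mathcal R_s=\operatorname{im}\mathcal C_s,$$
and let $\mathcal O_s$ be the stack of $C,CA,\dots,CA^{s-1}$. The controllability index is the least $s$ with $\operatorname{rank}\mathcal C_s=n$, and the observability index is defined dually. The system is *minimal* if both exist. A controllable pair is feedback equivalent to a sum of integrator chains [20]. Their lengths $\kappa_i$ satisfy
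$$\sum_i\kappa_i=n,\qquad \dim\mathcal R_s=\sum_i\min(\kappa_i,s).\tag{1}$$

The system is *assignable* if $K\mapsto\det(zI-A-BKC)$ attains every real monic polynomial of degree $n$ at a real $K$. It is *regularly assignable* if each such polynomial is attained at a point where the differential has rank $n$. These properties hold *with order $r$* if they hold for $(A\oplus0_r,B\oplus I_r,C\oplus I_r)$. Static feedback for that system is exactly a proper compensator of order $r$.

### A. Structural Systems

A placement is *feasible* if it is structurally controllable and observable. A *stem* is a directed path, possibly a single vertex. We use the following classical criterion [2], [3]: the pattern is structurally controllable from $S$ if and only if every vertex is reachable from $S$, and $V$ can be partitioned into cycles and stems that start in $S$.

The Mendelsohn–Dulmage theorem [19] states that, if one bipartite matching saturates a set of left vertices and another saturates a set of right vertices, then some matching saturates both sets. Hence every feasible $(S,T)$ has a *cover*: a partition of $V$ into cycles and stems, with every stem running from $S$ to $T$. To *break* an edge $w\to v$ of a cover is to delete it from the cover, add $w$ to $T$, and add $v$ to $S$. The result is again a cover.

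An *input cactus* is a union of members of a cover, at most one of them a stem, whose vertices are all reachable inside the union from a *root* in $S$. If there is a stem, the root must be its first vertex. *Output cacti* are defined dually. An input cactus is structurally controllable from its root. So a partition into input cacti of at most $s$ vertices gives generic controllability index at most $s$, as one sees by setting the weights between cacti to zero.

Making the entries in $S\times T$ free does not affect whether almost every realization is assignable, since feedback can overwrite those entries.

### B. Relation between Rank Conditions and Pole Assignment

The first lemma produces a dependent compensator with surjective differential, in the sense of [8]–[10]. The second replaces its hypothesis by a rank test.

**Lemma 1.** Let $D\ge1$, and let $(A,B,C)$ be minimal with controllability index at most $D+1$. Suppose that $(zI-A)x(z)=Bu(z)$ for real polynomial vectors $x=\sum_{i<D}x_iz^i$ and $u=\sum_{i\le D}u_iz^i$. Suppose that the $x_i$ are linearly independent and that their complex span $X$ satisfies

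- i) $X\cap\ker C=0$;
- ii) for every $\lambda\in\mathbb C$, if $Ce=0$ and $(\lambda I-A)e\in X$, then $e=0$.

Then the system is regularly assignable. □

**Lemma 2.** Let $(A,B,C)$ be minimal, with $B$ of full column rank and controllability index at most $\kappa$. Suppose that
$$\operatorname{rank}\begin{bmatrix}\psi(A)&\mathcal C_s\\ C&0\end{bmatrix}\ge n+2s+1\tag{2}$$
for $1\le s\le\kappa$ and all nonzero $\psi\in\mathbb C[z]$ of degree at most $s+1$. Then the system is regularly assignable. □

For a pattern, (2) can be certified by a subgraph, which we call a *memory*. It may be joined to the rest of the network by any number of edges.

**Lemma 3 (Memory).** Let $(S,T)$ be feasible, with generic controllability index at most $\kappa$. Suppose that $M\subseteq V$ satisfies

- i) $|M|\ge5\kappa$, and $V\setminus M$ can be partitioned into cycles;
- ii) the subpattern on $M$, with placement $(S\cap M,T\cap M)$, has generic controllability index at most $\kappa$ and generic observability index at most $d$.

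Then $(A,B_S,\mathcal O_d)$, with $\mathcal O_d$ formed from $A$ and $C_T$, is regularly assignable for almost every realization. □

The last lemma is a form of the derivative-feedback idea behind [4]. Its cost depends on the number of inputs, and not on the rank of $\mathcal O_d$.

**Lemma 4.** Let $(A,B,C)$ have $j$ inputs, and let $d\ge2$. Form a new system by putting $d-1$ integrators in front of each input, and by taking as outputs $\mathcal O_dx$ and all the integrator states. If the new system is regularly assignable, then $(A,B,C)$ is regularly assignable with order $j(d-1)$. □

## III. MAIN RESULTS

### Number of Devices for Static Feedback

**Theorem 1.** Let $\bar A$ have $n$ vertices and degrees at most $\Delta$. Every feasible placement can be extended by $O(\sqrt n+\Delta)$ devices so that almost every realization is assignable. The implied constant is absolute. In particular,
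$$\tau(\bar A)\le p+q+O(\sqrt n+\Delta).\qquad\square$$

The proof combines two results. The first concerns controllers with memory.

**Theorem 2 (Devices versus Order).** Let $k\ge80\Delta$ be an integer. Every feasible placement can be extended by at most $8k$ devices so that almost every realization is assignable with every order $r\ge72n/k$. If $k<n$, almost every realization is also regularly assignable with some even order and with some odd order, both at most $72n/k$. □

The second requires no degree bound. It says that either the controllability index can be made small, or some part of the network is fed through few vertices. In the latter case, that part can hold the states of the compensator.

**Theorem 3 (Small Index or Bottleneck).** Let $(S_0,T_0)$ be feasible, and let $k\ge\sqrt n$ be an integer. At least one of the following holds.

- a) Adding at most $4k$ actuators makes the generic controllability index at most $4k$.
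- b) There are disjoint sets $H,W$, with $k\le|H|<2k$ and $|W|\le k$, such that every edge entering $H$ from outside starts in $W$. Moreover, there is $S_1$, with $S_0\subseteq S_1\subseteq V\setminus H$ and $|S_1\setminus S_0|\le3k$, such that $(S_1,(T_0\setminus H)\cup W)$ is feasible for the subpattern on $V\setminus H$. □

### Optimality and Complexity

Part i) of the next theorem is the classical parameter count [6].

**Theorem 4 (Lower Bounds).**

- i) If a placement with $N$ devices makes some realization assignable with order $r$, then it is feasible and $n\le N^2/4+rN$. Hence $\tau(\bar A)\ge\max\{p+q,2\sqrt n\}$ for every pattern.
- ii) For all $2\le\Delta<n$ there is a pattern with $n$ vertices, maximum degree $\Delta$ and $p=q=1$ on which every such placement satisfies
$$r\ge(n-1)(1-4N/\Delta).\qquad\square$$

**Corollary 1.** For $2\le\Delta<n$, the maximum of $\tau-p-q$ over patterns with $n$ vertices and degrees at most $\Delta$ is $\Theta(\sqrt n+\Delta)$. For every pattern with $\Delta=O(\sqrt n)$, we have $\tau=\Theta(p+q+\sqrt n)$. □

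By Theorem 4 i), the order $O(n/k)$ in Theorem 2 is optimal on every pattern when $p+q\le k\le\sqrt n/9$. By Theorem 4 ii), a hypothesis $k=\Omega(\Delta)$ is needed. On that pattern, $\Delta/8$ devices require order at least $(n-1)/2$, while $O(\Delta)$ devices allow order $O(n/\Delta)$.

**Theorem 5 (Complexity).** The placement in Theorem 2 can be computed from the pattern and the initial placement in deterministic polynomial time. The placement in Theorem 1 can be computed in randomized polynomial time, with error probability at most $2^{-n}$. □

Starting from the minimum configurations of [1], [13], this gives a constant-factor approximation for $\mathcal P_1$ whenever $\Delta=O(\sqrt n)$.

## IV. AN ILLUSTRATIVE EXAMPLE

Take the complete $b$-ary tree of depth three, with $b$ large, all edges bidirectional, and a self-loop at every vertex. Then $n=1+b+b^2+b^3$ and $\Delta=b+1$. We call a vertex at depth two, together with its leaves, a *star*.

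**Step 1.** One actuator and one sensor at the root are feasible, so $p=q=1$.

**Step 2.** Suppose that fewer than $b^2/2$ devices are installed. Some vertex $h$ at depth one then has more than $b/2$ stars that contain no device. Their union $Z$ has more than $b^2/2$ vertices and communicates with the rest only through $h$. The projection of $\mathcal R_s$ to $Z$ lies in the span of the vectors $A_Z^iA_{Zh}$, $i<s$. So the controllability index exceeds $b^2/2$, and by duality so does the observability index. The bound of [4] therefore calls for $\Omega(n^{2/3})$ devices or controller states.

**Step 3.** Take $k=\lceil9\sqrt n\rceil$. The construction for Theorem 2 places devices at the $b$ vertices of depth one and at the centers of $k$ stars. These stars form a memory of $\Theta(b^{5/2})$ states, observed within $O(b)$ steps. The actuators are combined into $\Theta(\sqrt b)$ inputs, each preceded by $O(b)$ integrators. The compensator has order $O(b^{3/2})$.

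**Step 4.** The leaves of $\Theta(\sqrt b)$ stars are fed only by their centers, and they can hold the compensator states. Theorems 1 and 4 give $\tau=\Theta(b^{3/2})=\Theta(\sqrt n)$.

## V. CONCLUSIONS AND FURTHER RESEARCH

In the worst case, static pole assignment for almost every realization costs $\Theta(\sqrt n+\Delta)$ more devices than structural controllability and observability. Hubs affect this cost by at most a constant factor until their degree exceeds $\sqrt n$.

We have not optimized the constants. The gains come from the implicit function theorem, and we neither bound them nor compute them efficiently. We also leave open the case of dependent weights, such as Laplacian couplings, and the approximation of $\tau$ on individual patterns whose degree is much larger than $p+q+\sqrt n$.

## APPENDIX A

### Proof of Lemma 1

Let there be $m$ inputs and $l$ outputs. Comparing coefficients gives
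$$x_{i-1}=Ax_i+Bu_i\quad(0\le i\le D),\qquad x_{-1}=x_D=0.\tag{3}$$
Put $w_i=(Cx_i,u_i)$ and $w(z)=\sum_iw_iz^i$. By i) and $Bu_D=x_{D-1}\ne0$, the vectors $w_0,\dots,w_D$ are independent. Let $\mathcal W$ be their span, and define
$$P_\lambda=\{(Cx',u'):(\lambda I-A)x'=Bu'\},\qquad P_\infty=0\oplus\mathbb C^m,\qquad w(\infty)=w_D.$$
By minimality, each $P_\lambda$ has dimension $m$.

We claim that $P_\lambda\cap\mathcal W$ is spanned by $w(\lambda)$. For $\lambda=\infty$ this follows from i). For finite $\lambda$, suppose that $(Cx',u')=\sum_ic_iw_i$ and $(\lambda I-A)x'=Bu'$. Put $e=x'-\sum_ic_ix_i$. Then $Ce=0$ and, by (3),
$$(\lambda I-A)e=\sum_{i<D}(c_{i+1}-\lambda c_i)x_i.$$
By ii), $e=0$. Thus $c_i=c_0\lambda^i$, which proves the claim.

Consider the $m\times(l+m)$ matrices $\Lambda=[G\ \ F]$ that vanish on $\mathcal W$. For fixed $\lambda$, the induced map on $P_\lambda/\langle w(\lambda)\rangle$ is an arbitrary $m\times(m-1)$ matrix. Failure of injectivity has codimension two, and is impossible if $m=1$. Since $\lambda$ ranges over a curve, we can fix a real $\Lambda$ with
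$$\ker\Lambda\cap P_\lambda=\langle w(\lambda)\rangle\quad\text{for all }\lambda\in\mathbb C\cup\{\infty\}.\tag{4}$$

For an arbitrary $[G\ \ F]$, define
$$R(z)=\begin{bmatrix}zI-A&-B\\ GC&F\end{bmatrix},\qquad \Phi(G,F)=\det R(z).$$
The polynomial $\Phi$ has degree at most $n$, and its coefficient of $z^n$ is $\det F$.

At the chosen $\Lambda$, observability and (4) show that, for every $\lambda\in\mathbb C$, the kernel of $R(\lambda)$ is spanned by $v(\lambda)=(x(\lambda),u(\lambda))\neq0$. So the Smith form of $R$ is $\operatorname{diag}(1,\dots,1,0)$. Consequently $\operatorname{adj}R=vh$, where $h$ is a polynomial row whose kernel on $\mathbb R[z]^{n+m}$ is the image of $R$. Let $b$ consist of the last $m$ entries of $h$. By Jacobi's formula, the differential of $\Phi$ at $\Lambda$ is
$$\Lambda'\mapsto b(z)\Lambda'w(z).$$
Here $f=\Lambda'w$ ranges over all vectors in $\mathbb R[z]^m$ of degree at most $D$.

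Suppose that $bf=0$. Then $(0,f)=R\,(x',u')$ for some polynomial pair $(x',u')$. If $t=\deg u'>D$, then $\deg x'<t$, and the leading coefficient satisfies $\Lambda(0,u'_t)=0$. By (4) at infinity, subtracting a multiple of $z^{t-D}v$ lowers the degree. So we may assume that $\deg u'\le D$.

The polynomial solutions of $(zI-A)x'=Bu'$ with $\deg u'\le D$ correspond to $\ker\mathcal C_{D+1}$, which has dimension $m(D+1)-n$. The solution $v$ gives $f=0$. Hence the kernel of $f\mapsto bf$ has dimension at most $m(D+1)-n-1$, and the differential of $\Phi$ has rank $n+1$.

Now $\Phi(\Lambda)=0$. For any monic $\varphi$ of degree $n$ and any sufficiently small $\varepsilon\ne0$, the equation $\Phi(G,F)=\varepsilon\varphi$ therefore has a real solution at which the differential is still surjective. There $\det F=\varepsilon$. Whenever $F$ is invertible,
$$\Phi(G,F)=\det F\cdot\det(zI-A+BF^{-1}GC).$$
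So $K=-F^{-1}G$ attains $\varphi$, with a differential of rank $n$. ■

### Proof of Lemma 2

Put $D=2\kappa-1$. Let $\mathcal G$ be the space of complex polynomial vectors $x$ of degree less than $D$ such that $(zI-A)x=Bu$ for some polynomial $u$. For nonzero $c\in\mathbb C^D$, put $c(x)=\sum_ic_ix_i$. We will show that almost every $x\in\mathcal G$ satisfies
$$c(x)\notin(\alpha I-\beta A)\ker C\quad\text{for all }c\ne0\text{ and }(\alpha,\beta)\ne0.\tag{5}$$
Since $\mathcal G$ is defined over $\mathbb R$, some real $x$ then satisfies (5). This gives independence of the $x_i$ and condition i) of Lemma 1. Together with observability, it also gives condition ii).

Fix $c$. Let $\mathcal H_t$ be the Hankel matrix $(c_{a+b})$, with $0\le a<t$ and $0\le b\le D-t$. Let $s$ be least such that the rows of $\mathcal H_{s+1}$ are dependent. Then $1\le s\le\kappa$, and some nonzero polynomial $\theta$ of degree at most $s$ satisfies
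$$\sum_a\theta_ac_{a+b}=0\qquad(0\le b<D-s).\tag{6}$$
If a polynomial is a row dependency of $\mathcal H_t$, then both it and its product with $z$ are row dependencies of $\mathcal H_{t+1}$. So $\operatorname{rank}\mathcal H_t$ is nonincreasing for $t\ge s$. Since $\mathcal H_{2\kappa-s}=\mathcal H_s^{\mathsf T}$ has rank $s$, we get $\operatorname{rank}\mathcal H_t=\min(t,s)$ for $t\le\kappa$.

In the coordinates of the integrator chains, the elements of $\mathcal G$ have blocks $(\xi_i,z\xi_i,\dots,z^{\kappa_i-1}\xi_i)$, where the $\xi_i$ are arbitrary of degree at most $D-\kappa_i$. The map $x\mapsto c(x)$ acts on block $i$ by $\mathcal H_{\kappa_i}$. By (1), its image $c(\mathcal G)$ has dimension $\dim\mathcal R_s$.

By (3), $A^ax_i\equiv x_{i-a}$ modulo $\mathcal R_s$ for $a\le s$, where coefficients with negative index are zero. Also $x_b\in\mathcal R_s$ for $b\ge D-s$. Hence (6) gives $\theta(A)c(\mathcal G)\subseteq\mathcal R_s$.

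Now fix $(\alpha,\beta)$ and put $\psi=(\alpha-\beta z)\theta$. If $c(x)=(\alpha I-\beta A)e$ with $Ce=0$, then $e$ belongs to
$$E=\{e\in\ker C:\psi(A)e\in\mathcal R_s\}.$$
The rank in (2) equals $n+\dim\mathcal R_s-\dim E$, so $\dim E\le\dim c(\mathcal G)-2s-1$. The $x$ that violate (5) for these $c,\alpha,\beta$ therefore form a subspace of codimension at least $2s+1$.

Up to scaling, $\theta$ has $s$ parameters, the solutions $c$ of (6) have $s-1$, and $(\alpha,\beta)$ has one. These total $2s$. So, for each $s$, the union of the violating subspaces lies in a proper algebraic subset of $\mathcal G$. ■

### Proof of Lemma 3

For almost every $A$, the system is minimal with controllability index at most $\kappa$. For each $s$, the nonzero $\psi$ form a projective space up to scaling. Projection along a projective space is a closed map, so the complex realizations violating (2), with $C=\mathcal O_d$, form an algebraic set. By Lemma 2, it suffices to find one realization that satisfies (2). That realization need not be minimal.

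Take $A=A_M\oplus A'$, with $A_M$ generic. In $A'$, give weight $i$ to every edge of the $i$th cycle, and weight zero to all other edges. The eigenvalues of $A'$ are simple, so
$$\operatorname{rank}\psi(A')\ge n-|M|-(s+1).$$
On $M$, the matrix $\mathcal O_d$ has full column rank. By (1), the matrix $\mathcal C_s$ on $M$ has rank at least $s|M|/\kappa\ge5s$. The block of (2) belonging to $M$ thus has rank at least $|M|+5s$, whatever $\psi$ is. The total rank is at least $n+4s-1\ge n+2s+1$. ■

### Proof of Lemma 4

A static feedback for the new system is an equation $Q(\mathrm d/\mathrm dt)u=Fx$. Here $Q$ is a monic $j\times j$ matrix polynomial of degree $d-1$, and $F=\sum_{i<d}K_iCA^i$. Put $K(z)=\sum_iK_iz^i$. Then $K(z)C=F+Y(z)(zI-A)$ with $\deg Y\le d-2$. A block row operation gives
$$\det\begin{bmatrix}zI-A&-B\\-F&Q\end{bmatrix}=\det\begin{bmatrix}zI-A&-B\\-K(z)C&Q+YB\end{bmatrix}.$$
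The left side is the closed-loop polynomial of the new system. The matrix $Q+YB$ is monic of degree $d-1$. So the right side is the closed-loop polynomial of $(A,B,C)$ with the proper compensator $(Q+YB)^{-1}K(z)$, realized in block observer form of order $j(d-1)$. That realization depends polynomially on the original gains. The chain rule therefore transfers regularity. ■

### Proof of Theorem 2

If $k\ge n$, take $S=T=V$. Otherwise apply Lemma 5 of Appendix B. Transposition preserves the assertion, so we may assume that the lemma holds for the given pattern. It supplies $S,T,L$ and $M$. Choose
$$d\in\{3L,3L+1\},\qquad j\text{ odd with }\ \frac{20n}{kL}\le j\le\frac{20n}{kL}+2.$$
Distribute the input cacti among $j$ groups, always adding the next cactus to a smallest group. Each group then has at most $\lfloor n/j\rfloor+\Delta L$ vertices.

Enlarge the pattern as follows. Add all edges from $T$ to $S$. Add $j$ new directed paths of $d-1$ vertices each, with edges from the last vertex of each path to all of $S$. Actuate only the first vertices of the new paths. Measure $T$ and all the new vertices.

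Each group, together with one new path, is now an input cactus. Indeed, its stems can be concatenated after the path, and the roots of its stemless cacti are reached from the end of the path. The same holds after restricting the group to $M$. Let $\widehat M$ consist of $M$ and the new vertices. Both the enlarged pattern and its subpattern on $\widehat M$ have generic controllability index at most
$$\kappa=\lfloor n/j\rfloor+(\Delta+3)L\le\frac{kL}{20}+\frac{kL}{20}\le\frac{|M|}{5}.$$
The enlarged pattern is structurally observable. The subpattern on $\widehat M$ has generic observability index at most $3L\le d$, and its complement is partitioned into cycles. So Lemma 3 applies.

For almost every $A$, we can therefore choose the new weights so that the conclusion of Lemma 3 holds and the weights along the new paths are nonzero. Rescaling the new states makes those weights equal to one. Up to input scaling and a change of output matrix that preserves its row space, the resulting system is the one that Lemma 4 forms from
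$$(A+B_SK'C_T,\ B_SK'',\ C_T),$$
for some $K'$ and some $K''$ with $j$ columns. Absorbing $K'$ and $K''$ into the compensator, we find that $(A,B_S,C_T)$ is regularly assignable with order
$$j(d-1)\le3Lj\le\frac{60n}{k}+6L\le\frac{72n}{k}.$$

Since $j$ is odd, the two choices of $d$ give orders of opposite parity. A real monic polynomial has a real monic factor of every even degree up to its own. Hence every order $r\ge72n/k$ is obtained by appending a decoupled block of even size. ■

### Proof of Theorem 1

Let $(S_0,T_0)$ be the given placement, and put $k=\max\{80\Delta,\lceil9\sqrt n\rceil\}$. If $n\le20k$, take $S=T=V$. Otherwise apply Theorem 3.

*Case a).* Add the actuators supplied by that theorem, and fix a cover. Choose any set $M$ of $20k$ vertices. Actuate and measure all of them, and break every cover edge incident with $M$. At most $84k$ devices have been added in total. Make the entries in $S\times T$ free, so that every stem outside $M$ closes into a cycle. Lemma 3 now applies with $\kappa=4k$ and $d=1$.

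*Case b).* Put $U=V\setminus H$, so that $|U|>k$. Apply Theorem 2 to the subpattern on $U$ and the feasible placement given in b). Let $B$ and $C$ be the resulting input and output matrices on $U$. Also actuate and measure every vertex of $H$. At most $16k$ devices have been added in total.

For almost every $A$, the system $(A_U,B,C)$ is regularly assignable with an order $r\le72n/k\le k\le|H|$ that has the same parity as $|H|$. Split $H$ into $H_1$ and $H_2$, with $|H_1|=r$. All in-neighbors of $H$ are measured, so feedback can replace the rows of $A$ indexed by $H$. For every $\varepsilon\ne0$, we can thus obtain the closed-loop matrix
$$\begin{bmatrix}A_U+BK_{11}C&A_{UH_1}+\varepsilon^{-1}BK_{12}&A_{UH_2}\\ \varepsilon K_{21}C&K_{22}&0\\0&0&K_{33}\end{bmatrix}.$$
Factor the desired polynomial over $\mathbb R$ as $\varphi_1\varphi_2$, with $\varphi_2$ monic of the even degree $|H_2|$. Choose $K_{33}$ with characteristic polynomial $\varphi_2$. The upper left part is similar to
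$$\begin{bmatrix}A_U+BK_{11}C&\varepsilon A_{UH_1}+BK_{12}\\ K_{21}C&K_{22}\end{bmatrix}.$$
At $\varepsilon=0$, some gain gives this matrix the characteristic polynomial $\varphi_1$, with surjective differential. By the implicit function theorem, $\varphi_1$ is also attained for small $\varepsilon\ne0$. ■

### Proof of Theorem 4

i) An uncontrollable or unobservable eigenvalue cannot be moved, so the placement is feasible. Put $m=|S|$ and $l=|T|$. A compensator has $(m+r)(l+r)$ parameters. The closed-loop polynomial is constant on its similarity orbit, which has dimension $r^2$ when the compensator is controllable. Such compensators are dense, so the differential has rank at most $ml+r(m+l)$ everywhere. Sard's theorem gives
$$n+r\le ml+r(m+l)\le N^2/4+rN.$$

ii) Join a center $h$ to one end of each of $\Delta$ paths, whose sizes are as equal as possible and sum to $n-1$. Make all edges bidirectional and add all self-loops. Then $p=q=1$.

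Let $Z$ be the union of the paths that contain no device, and put $n'=n-|Z|$. Each path has at most $2(n-1)/\Delta$ vertices, so $n'\le1+2N(n-1)/\Delta$. Taking the Schur complement of the block on $Z$ writes the closed-loop polynomial as
$$\det(zI-A_Z)\,\bigl(a(z)-A_{hZ}(zI-A_Z)^{-1}A_{Zh}\,b(z)\bigr).$$
Here $a$ and $b$ are the characteristic polynomials of the closed-loop matrix with $Z$, respectively $Z\cup\{h\}$, deleted. Only $a$ and $b$ depend on the compensator, and together they have $2(n'+r)-1$ nonleading coefficients. Hence $2(n'+r)-1\ge n+r$, which gives the stated bound. ■

## APPENDIX B

This appendix gives the two placement procedures and then proves Theorem 5.

### Finding a memory

**Lemma 5.** Let $(S_0,T_0)$ be feasible, and let $1\le k<n$. Possibly after transposing the pattern and exchanging actuators with sensors, there exist an integer $L$ with $2\le L\le2n/k$, an extension $(S,T)$ by at most $8k$ devices, a cover, and a union $M$ of its members that contains all stems, such that:

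- i) $V$ is partitioned into input cacti of at most $\Delta L$ vertices, each of which either misses $M$ or meets it in an input cactus with the same root;
- ii) $M$ is partitioned into output cacti of at most $3L$ vertices;
- iii) $|M|\ge kL/2$. □

*Proof.* **Forests.** Fix a cover for $(S_0,T_0)$. Build a spanning out-forest $\mathcal F^+$, starting with the stems. Repeatedly choose an unused cycle and an *entry vertex* on it that either lies in $S_0$ or receives an edge from the current forest. Add the cycle, omitting the cycle edge into the entry vertex. Make the entry vertex a root in the first case, and attach it by the given edge in the second. Reachability ensures that every cycle is added. Build an in-forest $\mathcal F^-$ dually, using *exit vertices*.

**Cutting.** For a threshold $L$, repeatedly choose, by a fixed rule, a lowest vertex with at least $L$ descendants in the current forest, counting itself. Call it a *cut vertex* and remove its subtree. The removed subtrees and the trees left at the end are the *pieces*. A removed subtree has between $L$ and $1+\Delta(L-1)\le\Delta L$ vertices. Every vertex that is not a cut vertex has fewer than $L$ descendants in its piece.

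Let $c^\pm(L)\le n/L$ be the number of cuts in $\mathcal F^\pm$. Take the least $L$ for which both $c^+(L)\le k$ and $c^-(L)\le k$. Since $c^\pm(1)=n>k$, we have $2\le L\le\lceil n/k\rceil\le2n/k$. After transposing if necessary, $c^-(L-1)>k$.

Use all the cuts of $\mathcal F^+$ at threshold $L$. Use only the first $k$ cuts of $\mathcal F^-$ at threshold $L-1$, and call their subtrees $U_1,\dots,U_k$. These are disjoint, and $|U_i|\ge L-1$.

At each cut vertex of $\mathcal F^+$, break the incoming cover edge, if there is one. If that vertex lies on a cycle of the original cover, also break the cycle edge into the entry vertex. Proceed dually at the $k$ chosen cut vertices of $\mathcal F^-$. This adds at most $8k$ devices.

Each member of the new cover lies on a directed path inside one piece of $\mathcal F^+$, so it has at most $L$ vertices. Each member lies inside one $U_i$ or misses all of them. The remaining cycles contain none of the chosen cut vertices.

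**Input cacti.** For a remaining cycle $\Gamma$, let $\pi^+(\Gamma)$ be the member containing the parent in $\mathcal F^+$ of its entry vertex, if that parent exists. Iterating $\pi^+$ ends at a stem or at a cycle whose entry vertex is in $S_0$. Grouping the members by this endpoint partitions $V$ into input cacti. Each lies in one piece, so it has at most $\Delta L$ vertices. Property i) follows for any $M$ that contains all stems and is closed under $\pi^+$.

We also record that
$$\Gamma\text{ and all its }\pi^+\text{-ancestor cycles have fewer than }L\text{ vertices in total.}\tag{7}$$
Indeed, within their piece they all descend from the entry vertex of the highest of these cycles, which is not a cut vertex.

**Growing the memory.** Define $\pi^-$ dually. For a cycle in $U_i$, iterating $\pi^-$ stays in $U_i$ and ends at a stem.

We maintain sets $P_i\subseteq U_i$ that are unions of members and are closed under $\pi^-$. Initially $P_i$ consists of the stems in $U_i$, and $M$ consists of all stems. Each cycle in a set $P_i$ *owns* a possibly empty run of consecutive $\pi^+$-ancestor cycles, beginning at its parent. The runs partition the cycles of $M$ that lie outside $\bigcup_iP_i$. The *load* of $i$ is the number of vertices in $P_i$ and in the runs owned by its cycles.

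Suppose that the load of some $i$ is less than $L-1$. Then $P_i\ne U_i$, so we can add to $P_i$ a new cycle $\Gamma\subseteq U_i$ with $\pi^-(\Gamma)\subseteq P_i$.

- If $\Gamma$ was outside $M$, add it to $M$ together with its $\pi^+$-ancestors that are not yet in $M$. These ancestors form its run.
- If $\Gamma$ was in a run, remove it from that run and give it the part of the run above it.

By (7), the load of $i$ grows by less than $L$, and no other load grows. The process terminates because the sets $P_i$ only grow. At the end every load is at least $L-1$, so $|M|\ge k(L-1)\ge kL/2$. The set $M$ is closed under $\pi^+$ throughout.

A step for $i$ leaves its load below $2L$. So the cycles counted in that load always have fewer than $2L$ vertices in total. Each cycle of $P_i$ has an edge to its $\pi^-$-parent. Each cycle in a run has an edge to the next cycle toward the owner. Following these edges attaches every cycle counted for $i$ to a stem in $U_i$. This partitions $M$ into output cacti of at most $L+2L$ vertices. ■

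### Finding a small index or a bottleneck: proof of Theorem 3

Fix a real realization $A$ whose free entries are algebraically independent over $\mathbb Q$. All ranks below take their generic values at $A$. Write $\mathcal R_s(S)$ for the space $\mathcal R_s$ of $(A,B_S)$.

**Step 1: saturation.** Start with $S=S_0$. As long as adding some vertex increases $\dim\mathcal R_k(S)$ by $k$, add that vertex. This happens at most $n/k\le k$ times. Afterwards, for each $t\in V$ there is a nonzero polynomial $f_t$ of degree less than $k$ with
$$f_t(A)e_t\in\mathcal R_k(S).\tag{8}$$
Equivalently, there are polynomial vectors $x^t,u^t$ with
$$(zI-A)x^t=f_te_t+B_Su^t,\qquad\deg x^t\le k-2.\tag{9}$$

Call a polynomial vector $x$ *short* if $\deg x\le k-2$ and $(zI-A)x$ is supported on $S\cup\{t\}$ for some $t$. Write $x[w]$ for its entry at vertex $w$. Let $W$ be the set of vertices at which all short vectors vanish identically.

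**Step 2: $|W|\le k$.** The rows of $(zI-A)^{-1}$ indexed by $W$ form a matrix $G$ of rank $|W|$ over $\mathbb R(z)$. By (9), $G(f_te_t+B_Su^t)=0$ for every $t$. So $GB_S$ also has rank $|W|$.

Each integrator chain of $(A,B_S)$ with $\kappa_i<k$ gives a short vector, and hence a vector in the kernel of $GB_S$. These vectors are independent over $\mathbb R(z)$. Therefore
$$|W|\le\#\{i:\kappa_i\ge k\}\le n/k\le k.$$

**Step 3: a common annihilator.** We claim that, for every $w\notin W$, there is a nonzero polynomial $g_w$ of degree less than $2k$ such that
$$g_w(A)e_v\in\mathcal R_{2k}(S)\quad\text{for all edges }w\to v.\tag{10}$$
The degree of $g_w$ is thus independent of the number of these edges.

Choose a short $x$ with $x[w]\ne0$. Write $(zI-A)x=Bu$, where $B=B_{S\cup\{t\}}$. The coefficients of $u$ form a kernel vector of $\mathcal C_k$, and
$$x_a=\sum_{i>a}A^{i-1-a}Bu_i.$$
The matrix $\mathcal C_k$ has constant rank on the realizations near $A$. So its derivative with respect to a free entry maps its kernel into its image. Differentiating with respect to entry $(v,w)$ gives
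$$\sum_aA^ae_ve_w^{\mathsf T}x_a=x[w](A)\,e_v\in\mathcal R_k(S\cup\{t\}).$$
By (8), $f_t(A)$ maps this space into $\mathcal R_{2k}(S)$. Hence $g_w=f_t\,x[w]$ satisfies (10).

**Step 4: an index bound.** Suppose that $S'\supseteq S\cup W$ and that the subpattern on $V\setminus W$ is structurally controllable from $S'\setminus W$. We show that $\mathcal R_{4k}(S')=\mathbb R^n$.

Let the row vector $y$ annihilate this space, and put $s_v(i)=yA^ie_v$. Let polynomials act on sequences through the forward shift. By (8), $(f_vs_v)(i)=0$ for $i\le3k$. So there is an infinite sequence $\tilde s_v$, annihilated by $f_v$, that agrees with $s_v$ for $i\le3k$. For $v\in S'$ it is zero.

Let $w\notin W$, and let $w\to v$ be an edge. By (10), the sequence $g_w\tilde s_v$ vanishes for $i\le k$. It is annihilated by $f_v$, so it vanishes identically. It follows that the sequence
$$i\mapsto\tilde s_w(i+1)-\sum_vA_{vw}\tilde s_v(i)$$
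is annihilated by $f_wg_w$, which has degree less than $3k$. This sequence vanishes for $i<3k$, and hence for all $i$.

Since $\tilde s_v=0$ on $W$, the rows $\tilde y(i)=(\tilde s_w(i))_{w\notin W}$ satisfy $\tilde y(i+1)=\tilde y(i)A_{V\setminus W}$. They vanish on $S'\setminus W$ for all $i$. Controllability gives $\tilde y(0)=0$, and so $y=0$.

**Step 5: the alternative.** Fix a cover for $(S_0,T_0)$. Let $S_1$ consist of $S$, $W$, and the successors of the vertices of $W$ in the cover. Then $|S_1\setminus S_0|\le3k$. Deleting $W$ from the cover leaves cycles, and stems that start in $S_1\setminus W$.

Let $Z$ be the set of vertices of $\mathcal D-W$ that are not reachable from $S_1\setminus W$ in $\mathcal D-W$. It is a union of cycles of the cover, and all its in-neighbors lie in $Z\cup W$. Every vertex outside $Z$ is reachable from $S_1$ without meeting $Z$. If $|Z|<k$, then Step 4 with $S'=S_1\cup Z$ gives a). So assume that $|Z|\ge k$.

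For $t\in Z$, the rows of (9) indexed by $Z$ read $(zI-A_Z)x^t|_Z=f_te_t$. Hence $f_t(A_Z)e_t=0$. The vertices reachable from $t$ inside $Z$ form a union of cycles, which is structurally controllable from $t$. Their number is therefore at most $\deg f_t<k$.

We now grow $H\subseteq Z$ from the empty set, preserving two properties:

- all in-neighbors of $H$ lie in $H\cup W$;
- every vertex outside $H$ is reachable from $S_1$ in $\mathcal D-H$.

While $|H|<k$, choose a strongly connected component $\Gamma$ of the subgraph on $Z\setminus H$ that has no incoming edge in that subgraph. Add to $H$ both $\Gamma$ and all vertices that its deletion makes unreachable from $S_1$. Both properties persist.

A newly unreachable vertex lies in $Z$. Consider a path to it from $S_1$ that avoids the old $H$. The part of this path after its last vertex outside $Z$ must meet $\Gamma$. So all the added vertices are reachable inside $Z$ from one vertex of $\Gamma$, and there are fewer than $k$ of them. The process ends with $k\le|H|<2k$.

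The set $H$ is a union of cycles of the cover, so the other members form a cover of $V\setminus H$. Reachability from $S_1$ has been preserved. A path from $V\setminus H$ to $T_0$ either avoids $H$ or meets $W$ before entering $H$. Thus $(S_1,(T_0\setminus H)\cup W)$ is feasible on $V\setminus H$, and b) holds. ■

### Proof of Theorem 5

The placement for Theorem 2 is produced by Lemma 5. It needs bipartite matchings, two forests, at most $n$ thresholds, and at most $n$ growth steps. All of these take deterministic polynomial time.

For Theorem 1, we also need the sets $S$ and $W$ from Step 1 above. The set $S$ is determined by generic ranks of matrices $\mathcal C_k$. The coefficients of $x[w]$ are linear forms in the coefficients of $u$, as in Step 3. So $w\in W$ exactly when, for every $t$, appending these forms as rows to the matrix $\mathcal C_k$ of $S\cup\{t\}$ leaves its generic rank unchanged.

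There are polynomially many rank queries, and their minors have polynomially bounded degree in the free entries. By the Schwartz–Zippel bound [21], evaluating each query at independent random integers with $O(n)$ bits answers all of them correctly with probability at least $1-2^{-n}$. Exact elimination on the resulting integer matrices takes polynomial time. The remaining steps are graph searches. ■
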